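# Classifying Matching Functions by the Number of Clean Instances and the Cost of Query Answering

Claude

*Autonomous unpublished manuscript*

## Abstract

Enforcing matching dependencies with idempotent, commutative and associative matching functions can turn one dirty database into many clean instances. We classify all finite families of attribute domains by how many, in the worst case over sets of dependencies that may also use unchangeable identifier attributes. With $n$ tuples subject to cleaning, the number is $1$, $2^{\Theta(n)}$, $2^{\Theta(n\log n)}$ or $2^{n^{2-o(1)}}$. The case is determined by similarity preservation and two order-theoretic invariants.

For domains meeting a polynomial-time effectiveness condition, we obtain corresponding complexity results. Under the Exponential Time Hypothesis, the last three rates are also the optimal exponential factors in the time needed for certain answers to Boolean first-order queries, which may compare values and consult additional clean relations. Unless P = NP, similarity preservation is necessary for tractability over all sets of dependencies, even for positive queries. Under the same assumption, on instances of bounded treewidth with single-tuple selection queries, a non-preserving family is tractable exactly when its domains have bounded height.

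## 1 Introduction

Matching dependencies (MDs) [9, 10] require two attribute values to be made equal when the tuples containing them are similar on other attributes. Bertossi, Kolahi and Lakshmanan [6] turned these rules into a cleaning procedure by supplying a *matching function* for each domain. A chase repeatedly replaces two values by their match until no rule applies. Its results are the *clean instances*, and a Boolean query is *certain* if it holds in all of them.

**Example 1.** Let similarity be equality and let values be matched by union. One MD matches the addresses of tuples with equal names. Another matches the phones of tuples with equal addresses.

| | name | address | phones |
|---|---|---|---|
| $t_1$ | Ann | {Elm St.} | {1} |
| $t_2$ | Bob | {Elm St.} | {2} |
| $t_3$ | Bob | {Halifax} | {3} |

If the first MD is enforced first, the similarity between $t_1$ and $t_2$ disappears, and the final phone sets are $\{1\},\{2,3\},\{2,3\}$. In the other order they are $\{1,2\},\{1,2,3\},\{1,2,3\}$. Thus the match between $t_1$ and $t_2$ is optional. Even when it is made, the two values separate again later. ■

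It is shown in [6] that the clean instance is unique if the matching functions preserve similarity or the MDs do not interact. That paper also gives one coNP-hard example, and leaves the identification of further tractable cases open. Later work specified clean instances by answer set programs [2] and found an instance-dependent sufficient condition for uniqueness [1]. The dichotomy for certain pairs of MDs in [5] concerns a different semantics, which has no matching functions.

These results do not say what a given choice of matching functions and similarities will cost. We answer this for every choice, in the worst case over sets of MDs with identifier attributes. There are four types, and the first applicable row below determines the type. *Spread* and *breadth* are defined in Section 3.

| Type | Condition on all domains | Typical matching function | Clean instances |
|---|---|---|---|
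| 0 | similarity preserving | union, with overlap as similarity | $1$ |
| 1 | finite spread | Boolean values with a conflict marker | $2^{\Theta(n)}$ |
| 2 | finite breadth | smallest enclosing interval | $2^{\Theta(n\log n)}$ |
| 3 | none | union | $2^{n^{2-o(1)}}$ |

The last three rows use equality as similarity. They are the three matching functions offered as examples in [6].

Type 3 is the difficult one. A cleaning method whose result is determined by a partition of the tuples has only $2^{O(n\log n)}$ possible results. Pairwise enforcement of MDs has far more, because matched values can separate again.

Our contributions are as follows.

- We prove the classification in the table, with no complexity assumption (Theorem 1).
- For effective domains (Definition 3), we show under the Exponential Time Hypothesis (ETH) that it also gives the cost of first-order certain answers (Theorem 2).
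- For effective domains, we show that any failure of similarity preservation makes some positive query coNP-complete under some set of MDs. For two particular domains, the type 3 time bound already holds for positive queries (Theorem 3).
- For effective domains and single-tuple selection queries, we determine when bounded treewidth restores tractability, assuming P ≠ NP (Theorem 4).

Section 2 gives background, and Section 3 introduces the invariants. Section 4 counts clean instances. Sections 5 and 6 treat general and positive queries, and Section 7 treats tree-like instances. Section 8 concludes. Proofs are in the appendix.

## 2 Background

A *domain* is a set of values with a reflexive, symmetric similarity relation $\approx$ and an idempotent, commutative, associative matching function $\vee$. We write $a\preceq b$ if $a\vee b=b$, and we call matches *joins*. A domain is *preserving* if
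$$a\approx b \quad\text{implies}\quad a\approx b\vee c \qquad\text{for all } a,b,c.$$
This is property **S** of [6], and it is analogous to representativity in Swoosh [4]. Meets and a least element are used in [6] to combine query answers. We allow them among the data values but do not require them.

Fix a finite family $\mathcal D$ of domains. A *specification* $S$ over $\mathcal D$ consists of a relational schema and a finite set of MDs
$$R_1[X_1]\approx R_2[X_2]\ \rightarrow\ R_1[A_1]\rightleftharpoons R_2[A_2].$$
Each attribute either has a domain in $\mathcal D$ or is an *identifier*. Identifiers are natural numbers, are compared by equality, and never occur on a right-hand side. Attributes that are compared or matched have the same domain.

Tuples keep their identity when their values change. A *cell* is a tuple together with one of its attributes. A *chase step* chooses an MD and tuples $t_1,t_2$ with $t_1[X_1]\approx t_2[X_2]$ and $t_1[A_1]\ne t_2[A_2]$. It replaces both of these last two values by their join. An instance is *stable* if no step applies. The *clean instances* of $D$ are the stable instances reachable from $D$.

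A relation is *active* if it occurs in an MD, and *passive* otherwise. Passive relations hold clean reference data for queries. **Throughout, $n$ is the number of active tuples**, and $|D|$ is the length of the whole input. Logarithms are binary.

The value of an active cell is always a join of initial values. Each time it changes, it dominates more of them. Hence every chase has $O(n^2)$ steps.

Queries are first-order, under active-domain semantics, with built-in predicates $=$ and $\preceq$. For a fixed Boolean query $Q$, the problem $\mathrm{Cert}(S,Q)$ asks whether $Q$ holds in every clean instance of a given $D$.

ETH implies that 3SAT cannot be solved in time $2^{o(m)}$, whether $m$ counts variables or clauses [14].

## 3 Matching Functions and Their Invariants

A finite nonempty set of values is *independent* if none of its members is dominated by the join of the others. Singletons are independent.

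**Definition 1.** For a domain, we define three invariants.

- Its *spread* is the supremum, over values $a$, of the number of values $b\succeq a$.
- Its *height* is the supremum of the sizes of its finite chains.
- Its *breadth* is the supremum of the sizes of its independent sets. ■

Height and breadth are standard notions of lattice theory.

**Proposition 1.** In every domain, breadth $\le$ height $\le$ spread. If the breadth is $\beta<\infty$, every finite join equals the join of at most $\beta$ of its terms. ■

**Definition 2.** The family $\mathcal D$ has *type 0* if all its domains are preserving. Otherwise it has:

- *type 1* if all its domains have finite spread;
- *type 2* if all have finite breadth and some domain has infinite spread;
- *type 3* if some domain has infinite breadth. ■

The domain that fails to be preserving need not be the one with infinite spread or breadth.

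**Definition 3.** The family $\mathcal D$ is *effective* if each of its domains meets two conditions.

1. Values have unique codes, and similarity and joins of finite lists are computable in polynomial time.
2. For each invariant of Definition 1 that is infinite, a witness that it is at least $p$ is computable in time polynomial in $p$. ■

**Example 2.** With equality as similarity, the following domains are effective and not preserving.

| Values and matching function | Spread | Height | Breadth | Type |
|---|---|---|---|---|
| $0,1,\top$, with $0\vee1=\top$ | 2 | 2 | 2 | 1 |
| strings, a least value *null*, and $\top$ for conflicts | $\infty$ | 3 | 2 | 2 |
| integer intervals, with the enclosing interval | $\infty$ | $\infty$ | 2 | 2 |
| finite sets of integers, with union | $\infty$ | $\infty$ | $\infty$ | 3 |

Nonempty sets under union also have type 3 when similarity is a positive Jaccard threshold. They have type 0 when similarity means nonempty intersection. ■

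## 4 Enforcement of MDs and the Number of Clean Instances

### 4.1 Optional MDs

In Example 1, a broken similarity made one match optional. Any failure of preservation can be used to make any MD optional.

**Definition 4.** Suppose the MDs of a specification are divided into *mandatory* and *optional* ones, where optional MDs may have empty left-hand sides. An *outcome* of $D$ is an instance that is reachable using both kinds and is stable for the mandatory ones. ■

**Lemma 1.** Suppose $\mathcal D$ is not of type 0. For every specification over $\mathcal D$ with optional MDs, there are an ordinary specification over $\mathcal D$ and a polynomial-time transformation $D\mapsto D'$ with these properties:

1. $D'$ extends $D$ by new attributes and relations, and has twice as many active tuples.
2. Erasing the additions is a bijection from the clean instances of $D'$ to the outcomes of $D$. ■

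### 4.2 Storing bits in matched values

Consider one optional MD that can match any two cells of a column, whose initial values are independent. This is the classical gossip process. Each *agent* starts with its own secret, and in a *call* two agents exchange everything they know. The reachable states form the gossip monoid, whose size was computed for up to nine agents in [8].

**Definition 5.** A set $W$ of ordered pairs of agents is *free* if, for every $Z\subseteq W$, some call sequence has the following result: for all $(x,o)\in W$, agent $o$ knows the secret of $x$ if and only if $(x,o)\in Z$. ■

Calls are two-way, so an agent used to carry one secret passes it to all its later partners. The direct solution spends a fresh agent on every pair, as in [11, Lemma 5.1]. Roughly the square root of that number suffices.

**Lemma 2.** There is a constant $c$ such that, for all large $m$, a free set of $m$ pairs on at most
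$$\sqrt m\cdot 2^{c\sqrt{\log m\,\log\log m}}$$
agents can be constructed in time polynomial in $m$. ■

The construction reuses a smaller device for many groups of senders and receivers in turn. Secrets from one round may leak into every later round. We place senders and receivers in an integer grid, and use only pairs whose difference lies on a paraboloid. The rounds can then be ordered so that no leak connects such a pair.

The use of convexity comes from Behrend [3] and from the induced matchings of Ruzsa and Szemerédi [16]. The recursion uses the self-similarity of the paraboloid, known in harmonic analysis as parabolic rescaling (see, e.g., [7]).

### 4.3 The classification

With $c$ as in Lemma 2, put
$$f_1=g_1=n,\qquad f_2=g_2=n\log n,\qquad f_3=n^2,\qquad g_3=\frac{n^2}{2^{5c\sqrt{\log n\,\log\log n}}}.$$

**Theorem 1.** Let $\mathcal D$ have type $i$.

(a) If $i=0$, every instance of every specification over $\mathcal D$ has exactly one clean instance.

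(b) If $i\ge1$, then for every specification over $\mathcal D$, at most $2^{O(f_i(n))}$ instances are reachable from any instance with $n$ active tuples.

(c) If $i\ge1$, then for some specification over $\mathcal D$ and all large $n$, some instance with at most $n$ active tuples has $2^{\Omega(g_i(n))}$ clean instances. ■

Part (a) is Proposition 1 of [6], with identifiers added.

In type 3, counting gives two further consequences. Some clean instances can be reached only by chases of $n^{2-o(1)}$ steps, since each step offers $O(n^2)$ choices. Also, a ground logic program with a separate stable model for each clean instance, as in [2], needs $n^{2-o(1)}$ atoms in the worst case.

## 5 Clean Query Answering

Having many clean instances does not by itself make queries hard. Here the worst-case cost of query answering does follow their number.

**Theorem 2.** Let $\mathcal D$ be effective and of type $i$.

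(a) For every $S$ over $\mathcal D$ and every Boolean first-order $Q$, the problem $\mathrm{Cert}(S,Q)$ is in coNP. It is solvable in polynomial time if $i=0$, and in time $2^{O(f_i(n))}|D|^{O(1)}$ otherwise.

(b) If $i\ge1$, there are $S$ over $\mathcal D$ and a Boolean first-order $Q$ for which $\mathrm{Cert}(S,Q)$ cannot be solved in time $2^{o(g_i(n))}|D|^{O(1)}$, unless ETH fails. ■

The algorithm lists all clean instances. For non-Boolean queries it therefore also computes the possible answers of [6], and tests whether a given tuple is dominated by a certain answer.

Under ETH, this exhaustive search is optimal up to a constant factor in the exponent for types 1 and 2. For type 3 it is optimal up to a factor $n^{o(1)}$ in the exponent.

## 6 Positive Queries

The queries in Theorem 2(b) use negation, whereas [6] emphasizes queries that stay true as values grow.

Call a query *positive* if it is a union of conjunctive queries with only two kinds of conditions. The first is equality between identifiers. The second has the form $e\preceq v$, where $v$ comes from an active tuple and $e$ is a constant or comes from a passive tuple.

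**Theorem 3.**

(a) If $\mathcal D$ is effective and not of type 0, then $\mathrm{Cert}(S,Q)$ is coNP-complete for some $S$ over $\mathcal D$ and some positive $Q$. Under ETH, this problem has no $2^{o(n)}|D|^{O(1)}$ algorithm.

(b) For finite sets of integers, with union and with equality as similarity, the type 3 bound of Theorem 2(b) holds for a positive query.

(c) For some effective domain with a greatest value $\top$, the same bound holds for the query $\exists v\,(R(v)\wedge\top\preceq v)$ and the single MD
$$R[A]\approx R[A]\rightarrow R[A]\rightleftharpoons R[A],$$
where the unary relation $R$ is the whole schema. ■

Part (c) uses neither identifiers nor passive relations. Part (a), together with Theorems 1 and 2, gives a converse to the sufficient condition of [6].

**Corollary 1.** Assume P ≠ NP. For an effective family $\mathcal D$, the following are equivalent:

1. Every domain in $\mathcal D$ is preserving.
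2. Clean instances are unique for all specifications over $\mathcal D$.
3. $\mathrm{Cert}(S,Q)$ is in P for all $S$ over $\mathcal D$ and all Boolean first-order $Q$.
4. $\mathrm{Cert}(S,Q)$ is in P for all $S$ over $\mathcal D$ and all Boolean positive $Q$. ■

## 7 A Case for Tree-like Instances

Most pairs of tuples in a dirty instance may be unable to interact at all. We now ask when such sparsity compensates for a non-preserving domain.

**Definition 6.** An attribute is *fixed* if it occurs on no right-hand side. The *interaction graph* of $D$ has the active tuples as vertices. Two distinct tuples are adjacent if, for some MD on their relations, they satisfy all its comparisons between two fixed attributes. ■

Every chase step involves one tuple or two adjacent tuples.

A query is *local* if it asks whether some tuple satisfies a condition associated with its relation. Each condition is a Boolean combination of comparisons among constants and that tuple's values.

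**Theorem 4.** Let $\mathcal D$ be effective and not of type 0.

(a) Suppose all domains in $\mathcal D$ have finite height. For every $S$ over $\mathcal D$, every local $Q$ and every fixed $k$, the problem $\mathrm{Cert}(S,Q)$ is in P on instances whose interaction graphs have treewidth at most $k$.

(b) Otherwise, for some $S$ over $\mathcal D$ and some local $Q$, the problem is coNP-complete on instances whose interaction graphs are trees. ■

This separates the two type 2 domains of Example 2. Filling in nulls is tractable on tree-like instances, while widening intervals is coNP-hard.

## 8 Conclusions

For effective domains, similarity preservation decides whether clean query answering is tractable for all sets of MDs with identifiers, assuming P ≠ NP. When it fails, spread and breadth determine the number of clean instances and, under ETH, the cost of first-order queries. Height determines whether bounded treewidth helps for local queries.

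A particular set of MDs can be easier than its type suggests, as interaction-free sets show. We have also not determined the optimal exponent for positive queries over every domain, or the exact order between $g_3$ and $f_3$.

## Appendix A. Proofs

Whenever $\mathcal D$ is not of type 0, we fix values $a,b,b'$ in a non-preserving domain such that
$$a\approx b,\qquad b\prec b',\qquad a\not\approx b'. \tag{1}$$
In a described sequence of matches, any match between equal values is skipped.

**Proof of Proposition 1.** The successive partial joins of an independent set are strictly increasing. A finite chain lies above its least member. Finally, a minimal nonempty set of terms with a given join is independent. ■

**Proof of Lemma 1.** Add three attributes $J,A^*,B^*$ to every active relation $R$. Give each tuple a unique identifier $j$ in $J$, the value $a$ in $A^*$, and the value $b$ in $B^*$. Add a relation $R^*(J,B^*)$ containing $(j,b')$ for each tuple of $R$, together with the MD
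$$R[J]\approx R^*[J]\rightarrow R[B^*]\rightleftharpoons R^*[B^*].$$
Add the conjunct $R_1[A^*]\approx R_2[B^*]$ to the left-hand side of every optional MD on $R_1,R_2$. Keep the mandatory MDs unchanged.

In a clean instance all $B^*$-values equal $b'$, so the added part is the same in all clean instances. Erasing it leaves an instance that is reachable by the original MDs and stable for the mandatory ones.

Conversely, a sequence leading to an outcome can be replayed while the original tuples still have $B^*=b$. Then raise all their $B^*$-values to $b'$. By (1), no formerly optional MD applies, so the result is stable. ■

**Proof of Lemma 2.** Fix integers $d,k\ge1$, and put $q=2dk$ and $\ell_j=2^j$. For $0\le j\le k$, consider the integer box
$$B_j=[0,2q^2\ell_j)^d\times[0,q^2\ell_j^2).$$
We write points as $(y,s)$, with $y\in\mathbb Z^d$ and $s\in\mathbb Z$. Note that $|B_{j+1}|=2^{d+2}|B_j|$.

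The translates of $B_j$ by multiples of its side lengths partition $\mathbb Z^{d+1}$ into *$j$-tiles*. Let $r_j(z)\in B_j$ be the position of a point $z$ within its $j$-tile.

A point $(y,s)$ is *padded at scale $i$* if every coordinate of $y$, reduced modulo $2q^2\ell_i$, lies in $[q\ell_i,\ 2q^2\ell_i-q\ell_i)$. Let $X_j$ be the set of points of $B_j$ that are padded at all scales $0\le i<j$.

A pair of points $(x,o)$ is *critical* if $o-x=(u,|u|^2)$ for some $u\in\mathbb Z^d$, where $|\cdot|$ is the Euclidean norm.

For $v\in\{0,\ell_j\}^d$, define two bijections of $\mathbb Z^{d+1}$:
$$\alpha_v(y,s)=(y,\ s-2v\cdot y),\qquad \beta_v(y,s)=(y-v,\ s-2v\cdot y+|v|^2).$$
Direct calculation gives
$$o-x=(u,|u|^2)\iff \beta_v o-\alpha_v x=(u-v,|u-v|^2). \tag{2}$$
If $x\in X_{j+1}$, then $r_j(\alpha_vx)\in X_j$, because $\alpha_v$ fixes $y$ and the moduli divide one another.

Put $W_0=\{(x,x):x\in B_0\}$. Let $W_{j+1}$ consist of the pairs $(x,o)\in X_{j+1}\times B_{j+1}$ such that, for some $v\in\{0,\ell_j\}^d$, the points $\alpha_vx$ and $\beta_vo$ lie in the same $j$-tile and
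$$\big(r_j(\alpha_vx),\,r_j(\beta_vo)\big)\in W_j.$$
By (2), all pairs in every $W_j$ are critical.

*Claim.* There is a *device* of at most $2^{d+2}|B_j|$ agents with the following property. It has an input agent for each $x\in X_j$ and an output agent for each $o\in B_j$, all distinct. For every $Z\subseteq W_j$ there is a call sequence such that, for every critical $(x,o)\in X_j\times B_j$, output $o$ learns the secret of input $x$ exactly when $(x,o)\in Z$.

For $j=0$, let input $x$ call output $x$ whenever $(x,x)\in Z$.

To pass from $j$ to $j+1$, take new input and output agents, and a separate *lane* for each $v\in\{0,\ell_j\}^d$. A lane contains a copy of the level-$j$ device, an *in-buffer* agent for every $x\in X_{j+1}$, and an *out-buffer* agent for every $o\in B_{j+1}$. The copy has at most $|B_{j+1}|$ agents. The total is therefore at most
$$(2+3\cdot2^d)|B_{j+1}|\le2^{d+2}|B_{j+1}|.$$

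Given $Z\subseteq W_{j+1}$, the calls are made in three stages.

1. Each input calls its in-buffers.
2. Each lane $v$ processes the $j$-tiles that meet $\alpha_v(X_{j+1})\cup\beta_v(B_{j+1})$. Tiles with higher $s$-ranges come first, and ties are broken arbitrarily. The round for a tile $\tau$ has three parts.
   - For each $x$ with $\alpha_vx\in\tau$, its in-buffer calls input $r_j(\alpha_vx)$ of the copy.
   - The copy runs its sequence for the set
     $$Z_{v,\tau}=W_j\cap\{(r_j(\alpha_vx),r_j(\beta_vo)):(x,o)\in Z,\ \alpha_vx,\beta_vo\in\tau\}.$$
   - For each $o$ with $\beta_vo\in\tau$, output $r_j(\beta_vo)$ of the copy calls the out-buffer of $o$.
3. Each output calls its out-buffers.

Fix a critical pair $(x,o)$ with difference $(u,|u|^2)$. After stage 1, only $x$ and its in-buffers know the secret of $x$. Output $o$ learns it exactly when one of its out-buffers knows it after stage 2.

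Consider lane $v$. The calls in the first part of a round are pairwise disjoint, and so are those in the last part. Thus the secret first enters the copy in the round containing $\alpha_vx$, at the single agent $r_j(\alpha_vx)$. The out-buffer of $o$ makes its only stage 2 call in the round containing $\beta_vo$.

By (2), the last coordinate of $\beta_vo$ is at least that of $\alpha_vx$. If their tiles have different $s$-ranges, the round of $o$ comes first, and its out-buffer does not learn the secret.

Otherwise $|u-v|^2<q^2\ell_j^2$, so every coordinate of $u-v$ has absolute value less than $q\ell_j$. Since $x$ is padded at scale $j$, both points lie in the same tile $\tau$. Their positions in $\tau$ form a critical pair.

The spread of one secret does not depend on what else the agents know. By induction, the out-buffer therefore learns it exactly when this pair of positions lies in $Z_{v,\tau}$. Since $r_j$ is injective on $\tau$, this requires $(x,o)\in Z$. Conversely, if $(x,o)\in Z$, it happens in some lane by the definition of $W_{j+1}$. This proves the claim, so $W_k$ is free.

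*Size of $W_k$.* Choose $x_k\in B_k$ and $u_k\in[0,\ell_k)^d$ uniformly and independently. For $j=k-1,\dots,0$, write
$$u_{j+1}=v_j+u_j,\qquad v_j\in\{0,\ell_j\}^d,\quad u_j\in[0,\ell_j)^d,$$
and put $x_j=r_j(\alpha_{v_j}x_{j+1})$. For all $j$, put $o_j=x_j+(u_j,|u_j|^2)$.

A given coordinate of $x_k$ violates padding at a given scale with probability $1/q$. Hence $x_k\notin X_k$ with probability at most $dk/q=1/2$.

Condition on $u_k$ and the first $d$ coordinates of $x_k$. The last coordinate $s_j$ of $x_j$ is then uniform in $[0,q^2\ell_j^2)$, because each step shifts it and reduces it modulo a divisor of the previous modulus. Since $|u_j|^2\le d\ell_j^2$ and $u_0=0$,
$$\Pr\big[s_j+|u_j|^2\ge q^2\ell_j^2\text{ for some }j\big]\le kd/q^2\le1/4.$$

Suppose neither bad event occurs. Then $x_j\in X_j$ for every $j$. Moreover $o_j\in B_j$. Its last coordinate is in range by assumption. For $j\ge1$, its other coordinates are in range because padding at scale $j-1$ leaves a margin of $q\ell_{j-1}\ge\ell_j$.

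By (2), the points $\alpha_{v_j}x_{j+1}$ and $\beta_{v_j}o_{j+1}$ thus lie in one $j$-tile, at positions $x_j$ and $o_j$. As $(x_0,o_0)\in W_0$, we obtain $(x_k,o_k)\in W_k$. Distinct choices give distinct pairs, so
$$|W_k|\ge\tfrac14|B_k|\,2^{dk}\ge2^{2dk}.$$

*Parameters.* The number of agents is at most $2^{d+2}|B_k|=2^{dk+O(k+d\log q)}$. Take
$$d=\left\lceil\sqrt{\log m/\log\log m}\right\rceil,\qquad k=\lceil(\log m)/(2d)\rceil.$$
Then $|W_k|\ge m$, and the number of agents is as stated. The recursion computes $W_k$ in time polynomial in $m$. Any $m$ of its pairs form a free set. ■

**Proof of Theorem 1.** (a) Let $D'$ be a clean instance of $D$. We show by induction that it dominates, cell by cell, every instance reachable from $D$. Suppose a step applies to $t_1,t_2$. Preservation and symmetry show that the left-hand side also holds in $D'$, since identifiers never change. The two matched cells are therefore equal in $D'$, and their common value dominates the new join. Hence any two clean instances dominate each other, and so they coincide.

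(b) There are $N=O(n)$ active cells, each always holding a join of initial values that dominates its own initial value. A cell thus has $O(1)$ possible values in type 1. It has $N^{O(1)}$ possible values in type 2, by Proposition 1, and at most $2^N$ in type 3. Raising these bounds to the power $N$ gives the claim.

(c) Use a relation $R(I,V)$, where $I$ is an identifier, and the single optional MD $R[V]\rightleftharpoons R[V]$ with empty left-hand side. We construct an instance whose outcomes represent all assignments to $m$ bits.

*Types 1 and 2.* Take a value $e$ and $p$ distinct values dominating it, where $p$ is a power of two. Create one *sender* tuple for each of these $p$ values, and $\lceil m/\log p\rceil$ *receiver* tuples with value $e$. Matching a fresh receiver with a sender copies the sender's value and leaves the sender unchanged. Every receiver can therefore take any of the $p$ values, independently of the others, and so represents $\log p$ bits. Such grouping of bits is standard (cf. [15]).

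In type 1, use $e=b$ and the two values $b,b'$, which gives $O(m)$ tuples. In type 2, use a domain of infinite spread and $p=\Theta(\sqrt m)$, which gives $O(m/\log m)$ tuples.

*Type 3.* Take the $p$ agents and the free set $W$ of Lemma 2, and an independent set $e_1,\dots,e_p$. Create the tuples $(i,e_i)$. After any call sequence, tuple $o$ holds the join of the $e_x$ whose secrets agent $o$ knows. By independence, this value dominates $e_x$ exactly when $o$ knows the secret of $x$. The pairs of $W$ thus represent $m$ independent bits.

In each case there are at least $2^m$ outcomes. Lemma 1 turns them into clean instances, doubling the number of tuples. This proves the claim for types 1 and 2. In type 3, take $m=\lfloor g_3(n)\rfloor$. For large $n$ we have $\sqrt{\log m\log\log m}\le2\sqrt{\log n\log\log n}$, and hence $2p\le n$. ■

**Proof of Theorem 2.** (a) A chase ending in a clean instance that falsifies $Q$ is a polynomial-size certificate. In type 0, run one chase. Otherwise, search the graph of reachable instances while keeping a dictionary of those visited. Theorem 1(b) bounds the running time.

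(b) Given a 3CNF formula with $m$ variables, build the instance from the proof of Theorem 1(c), with one bit for each variable. Effectiveness makes this a polynomial-time construction.

Add a passive relation $\mathit{Bit}(Z,I,E)$ as follows.

- In types 1 and 2, it contains $(z,i,e)$ when receiver $i$ represents variable $z$ and the value $e$ sets $z$ to true.
- In type 3, it contains $(z,o,e_x)$ when the pair $(x,o)$ represents $z$.

Define
$$\mathit{true}(z):=\exists i,e,v\ \big(\mathit{Bit}(z,i,e)\wedge R(i,v)\wedge e\mathrel{\theta}v\big),$$
where $\theta$ is $=$ in types 1 and 2, and $\preceq$ in type 3. The attributes added by Lemma 1 are projected away. Every clean instance now defines an assignment, and every assignment is defined by some clean instance.

Store the clauses in eight passive ternary relations, one for each pattern of signs. Let $Q$ say that some clause has three false literals. Then $Q$ is certain exactly when the formula is unsatisfiable.

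The input size is polynomial in $m$, and $g_i(n)=O(m)$. In type 3 the latter follows from Lemma 2 and $\sqrt m\le p\le n=O(p)$. An algorithm as in the statement would therefore solve 3SAT in time $2^{o(m)}$. ■

**Proof of Theorem 3.** (a) For each variable $z$, put $(z,b,b)$ in a relation $U(I,T,F)$. Put the single tuple $(a,b')$ in a relation $K(A,H)$. Use the MDs
$$\text{optional: } U[T]\rightleftharpoons K[H],\qquad \text{mandatory: } U[T]\approx K[A]\rightarrow U[F]\rightleftharpoons K[H].$$
By (1), every $U$-tuple has $T=b'$ or $F=b'$ in every outcome. Moreover, any choice of exactly one of these two cells for each variable can be realized.

Call the literal $z$ *refuted* if $b'\preceq F$ in its tuple. Call $\neg z$ refuted if $b'\preceq T$. Store the clauses as before, and let $Q$ say that some clause has three refuted literals. This query is positive.

A satisfying assignment gives an outcome in which only its false literals are refuted. Conversely, given an outcome, make $z$ true exactly when $T=b'$. Every false literal is then refuted. Hence $Q$ holds in all outcomes exactly when the formula is unsatisfiable. Apply Lemma 1, and note that $n=O(m)$.

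(b) Identify the variables with the pairs of a free set $W$ on the agents $E=\{1,\dots,p\}$. Put $W_o=\{x:(x,o)\in W\}$. For each $o\in E$, create:

- the tuple $(o,\{o\})$ in each of $G^+(I,V)$ and $G^-(I,V)$;
- the tuple $(o,\emptyset)$ in each of $C^+(I,V)$ and $C^-(I,V)$;
- the tuple $(o,E\setminus W_o,\emptyset,\emptyset)$ in $U(I,V,T,F)$.

Also put $(\emptyset,E,\{0\})$ in $K(A,L,H)$.

For each sign, optional MDs match the $V$-values of any two $G^\pm$-tuples, of a $G^\pm$-tuple and the $C^\pm$-tuple with the same identifier, and of a $C^\pm$-tuple and the $U$-tuple with the same identifier. The mandatory MDs are
$$U[V]\approx K[L]\rightarrow U[T]\rightleftharpoons K[H],\qquad U[T]\approx K[A]\rightarrow U[F]\rightleftharpoons K[H].$$

For the variable $(x,o)$, call its positive literal refuted if $x$ belongs to the value of $o$ in $G^-$. Call its negative literal refuted if $x$ belongs to the value of $o$ in $G^+$. These tests have the form $\{x\}\preceq v$, with $\{x\}$ stored in a passive relation. Let $Q$ say that some $U$-tuple has $\{0\}\preceq F$, or that some clause has three refuted literals.

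Suppose $Q$ fails in an outcome. Every $T$-cell must have changed, so every $V$-cell of $U$ has reached $E$. An element $x\in W_o$ can first enter the $C^+$-, $C^-$- or $U$-tuple of $o$ only from one of its two $G$-tuples. Thus at least one literal of every variable is refuted. Make one refuted literal of each variable false. Since no clause has three refuted literals, this assignment satisfies the formula.

Conversely, let $Z\subseteq W$ be the set of true variables of a satisfying assignment. Realize $Z$ in $G^+$ and $W\setminus Z$ in $G^-$. Copy each resulting value into its empty $C$-tuple, which leaves the $G$-tuples unchanged. Match both $C$-tuples with their $U$-tuple, whose value becomes $E$. Finally raise all $T$-cells. This is an outcome in which $Q$ fails.

Lemma 1 applies, and $n=O(p)$. The bound follows as in Theorem 2.

(c) A *card* consists of an integer label and a list of clauses, in which every literal occurrence is tagged with an integer. The values of the domain are $\top$ and the nonempty finite sets of integers and cards that contain at most one card. The join is union, except that it is $\top$ if an argument is $\top$ or the union has two cards.

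In a set with a card, a literal occurrence is *selected* if its tag belongs to the set. Two sets with different cards *clash* if a clause on either card has no selected occurrence, or if their selected literals together include a complementary pair. Two values are similar if they are equal, if one is a set without a card, or if they clash. This domain is effective.

Given a 3CNF formula with $M$ clauses, take a free set $W$ of $4M$ pairs on $p=o(M)$ agents. With $W_o$ as in (b), for large $M$ we have
$$\sum_o\lfloor|W_o|/3\rfloor\ge(4M-2p)/3\ge M.$$
We can therefore distribute the clauses among cards $\kappa_o$, labelled by the agents, and tag the occurrences on $\kappa_o$ with distinct members of $W_o$. The instance has the $2p$ tuples $\{o\}$ and $\{\kappa_o\}$.

Given a satisfying assignment, run calls among the tuples without cards so that, within $W_o$, agent $o$ learns exactly the tags of the true occurrences on $\kappa_o$. Then match each agent with its card. Every value now has a card and no two values clash. The result is stable and does not contain $\top$.

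Conversely, consider a clean instance without $\top$. The tuples that started as cards have distinct values, so no two of them clash. Every clause then has a selected literal, and the selected literals are consistent. The formula is satisfiable.

Since $g_3(2p)=O(M)$, the bound follows from the clause form of ETH. ■

**Proof of Theorem 4.** (a) We describe a chase by a short history for each tuple. The same idea is used for freezing automata networks in [13].

Let $h$ bound the heights and $r$ the arities. A tuple changes fewer than $hr$ times. By Proposition 1, all its possible values come from a set of polynomial size that can be computed in polynomial time.

A *stamp* is a quadruple $(i,\varphi,t_1,t_2)$. Here $1\le i\le hrn$, $\varphi$ is an MD, and $t_1,t_2$ are equal or adjacent tuples of the relations of $\varphi$. Order stamps lexicographically.

A *history* of a tuple $t$ is an increasing list of at most $hr$ stamps that mention $t$, each accompanied by a new version of $t$. There are polynomially many histories. Together with the initial tuple, a history determines the version of $t$ just before and just after any stamp.

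Choose one history for each active tuple, subject to these constraints:

1. For every listed stamp $(i,\varphi,t_1,t_2)$, the versions of $t_1,t_2$ just after it result from those just before it by a chase step with $\varphi$.
2. No step applies to the final versions of equal or adjacent tuples.
3. No final version satisfies the condition of $Q$.

A chase ending in a clean instance that falsifies $Q$ gives a solution: number its steps, and record each step in the histories of the tuples it changes.

Conversely, sort the distinct stamps of a solution. At each stamp only the tuples it mentions change, so constraint 1 gives a chase. Constraint 2 makes the result stable, because distinct nonadjacent tuples never satisfy a left-hand side. By constraint 3, no active tuple witnesses $Q$. Passive tuples are checked directly.

All constraints concern one tuple or two adjacent tuples. Such constraint satisfaction problems, with explicitly listed domains and a constraint graph of bounded treewidth, are solvable in polynomial time [12].

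(b) Given a 3CNF formula with variables $z_1,\dots,z_m$, compute a chain $e_0\prec e_1\prec\dots\prec e_{2m}$. Represent $z_i$ by $e_{2i-1}$ and $\neg z_i$ by $e_{2i}$. Create the following tuples, using a separate relation for each kind:

- for each $i$, a *source* with identifier $i$ and two cells holding $e_{2i-1}$ and $e_{2i}$;
- for each $i$, a *relay* with identifier $i$, two cells holding $e_0$, and a fixed attribute holding $e_0$;
- one *hub*, with a cell holding $e_0$;
- for each clause, a tuple with a cell holding $e_0$ and three fixed attributes holding the values of its literals.

Optional MDs match each source cell with the corresponding cell of the relay that has the same identifier. Further optional MDs match the hub cell with either relay cell, and with any clause cell. The interaction graph is a tree. The construction of Lemma 1 only attaches a leaf to each vertex.

The local query says that both cells of some relay differ from $e_0$, or that some clause cell differs from all three of its literal values.

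Given a satisfying assignment, process its true literals in increasing order of their values. Pass each value from its source through its relay to the hub. Then pass it to every clause that contains the literal and still holds $e_0$. The query fails in this outcome.

Conversely, suppose the query fails in an outcome. Call a literal true if its relay cell differs from $e_0$. No two complementary literals are both true. In a chain, a match only copies the larger value. A literal's value can therefore leave its source only through its own relay cell, which never returns to $e_0$. Each clause cell holds the value of one of its literals, so that literal is true. The formula is satisfiable.

Lemma 1 now gives coNP-hardness, and membership follows from Theorem 2(a). ■
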